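\documentclass[preprint,11pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\begin{frontmatter}

\title{Online bin stretching with bounded recourse:\\ The optimal factor for every number of bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In online bin stretching, items that are known to fit into $m$ unit bins arrive one by one, and the largest load is to be minimized. We determine the optimal factor of deterministic algorithms that may postpone or move a bounded number of items, the bound being large enough but independent of the instance. For every $m\geq2$, this factor is a computable rational number $c_m$. It is reached with a buffer of $4m$ items, or by moving $5m$ items at the end. It is approached within $\varepsilon$ by moving, at each arrival, a number of items that depends only on $\varepsilon$. No bounded combination of these three forms of recourse does better. Running time is not restricted.

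We prove that $|c_m-c^*|\leq 1/m$, where $c^*\in(1.28,1.3)$ is given by an explicit differential equation; numerically, $c^*\approx1.2977$. With the buffer or the final moves, the same ratio $c_m$ is optimal when only the total size of the items is known. We also compute $c_m$ for $m\leq 8$, which shows that it is not monotone in $m$.
\end{abstract}

\end{frontmatter}

\section*{Introduction}

In an online problem the data arrive piece by piece, and each piece calls for a decision before the next one is seen. In \textit{online bin stretching}, due to Azar and Regev~\cite{AR}, the data are items to be distributed among $m$ bins. The algorithm is promised that all the items could be packed into $m$ bins of size $1$, and it tries to keep the largest load small. The worst case of this load is its \textit{stretching factor}. In scheduling terms, this is makespan minimization on identical machines with a known optimum. The best possible factor is at least $4/3$, and its value is known only for $m=2$.

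The problem was motivated by the transfer of files from $m$ old servers to $m$ new ones. In such a transfer, a few files can usually be kept waiting or copied a second time. We call this \textit{recourse}, and we ask how much stretching remains necessary when it is available.

Some stretching does remain. Take two bins, and send tiny items of total size $2/3$, so many that postponing or moving a few of them has no effect. Let $b_1\geq b_2$ be the loads. An item of size $1$ now forces a load of $b_2+1$, whereas two items of size $2/3$ force a load of $b_1+2/3$. One of these two numbers is at least $7/6$.

We answer the question for deterministic algorithms and every $m\geq 2$. There is a rational number $c_m$ that cannot be beaten by postponing or moving any fixed number of items, even at every arrival. It is attained with a buffer of $4m$ items or with $5m$ final moves, and it is approached with a number of moves per arrival that does not depend on $m$ (Theorem~\ref{th:main}). The sequence $c_m$ converges to a constant $c^*\approx1.2977$ (Theorem~\ref{th:limit}). This is the counterpart, for a known optimum, of the constant $1.4659$ that Englert, \"Ozmen and Westermann~\cite{EOW} and Albers and Hellwig~\cite{AHmig} obtained when nothing is known in advance. We do not improve the bounds for the problem without recourse.

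Our starting point is the work of Lhomme, Romane, Catusse and Brauner~\cite{LRCB}. To prune a game tree, they single out the packings from which the algorithm wins whatever items produced them, using the volume that may still come. We show that with recourse, forgetting the items costs nothing: the problem is equivalent to choosing an increasing family of packings, each of which can receive the volume still to come. The conclusion of~\cite{LRCB} also suggests varying the guarantee. We find that with a buffer or final moves, knowing the total size is exactly as good as knowing the optimum.

Section~\ref{sec:model} defines the model and lists the known bounds. Section~\ref{sec:plans} introduces the families of packings, which we call \textit{plans}. Section~\ref{sec:lower} turns algorithms into plans and gives an inequality that every plan satisfies, and Section~\ref{sec:alg} turns plans into algorithms. Section~\ref{sec:limit} finds the best plan up to an error of $1/m$. The theorems are assembled in Section~\ref{sec:results}.

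\section{Online bin stretching with recourse}\label{sec:model}

Throughout, $m\geq2$ and all algorithms are deterministic. No limit is placed on their running time.

\begin{notation}
An \textit{instance} $I$ is a finite sequence of positive numbers. We write $\|I\|$ for their sum, and $\OPT(I)$ for the least capacity with which they fit into $m$ equal bins. For a vector $r$, we write $\|r\|$ for the sum of its coordinates. Finally, $x^+=\max\{x,0\}$.
\end{notation}

\begin{definition}[Guarantees]
In \textit{bin stretching}, the instances satisfy $\OPT(I)\leq1$, and an algorithm has \textit{factor} $c$ if its final loads are always at most $c$. In the \textit{known sum} problem, the instances satisfy $\|I\|=m$, and an algorithm has factor $c$ if its final loads are always at most $c\cdot\OPT(I)$. An instance is \textit{tight} if $\OPT(I)=1$ and $\|I\|=m$.
\end{definition}

A lower bound that only uses tight instances holds for both problems.

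\begin{definition}[Recourse]
An algorithm with \textit{recourse} $k$ may use all of the following.
\begin{itemize}
\item \textit{Buffer}: up to $k$ items may remain unpacked when the next item is requested. They are packed at the latest when the end of the instance is announced.
\item \textit{Final moves}: when the end is announced, up to $k$ packed items may change bins.
\item \textit{Moves on arrival}: after each arrival, up to $k$ packed items may change bins.
\end{itemize}
The integer $k$ may depend on $m$, but not on the instance.
\end{definition}

Without recourse, the following bounds are known.
\begin{itemize}
\item The lower bound $4/3$ holds for every $m$~\cite{AR}, and is tight for $m=2$~\cite{KKST}.
\item Computer searches~\cite{GBK,BS,LRCB} give the lower bounds $56/41$ for $m=3$, $19/14$ for $m=4,5$ and $15/11$ for $m=6,7,8$. For fixed $m$, such searches converge to the optimal factor~\cite{LCB}.
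\item The factor $3/2$ can be achieved for every $m$~\cite{BSSV}, and $139/93<1.495$ for large $m$~\cite{BLSSS}.
\item With a known sum, the optimal factor for large $m$ is about $1.585$~\cite{AHsum,KKG}. The two guarantees are thus not equivalent.
\end{itemize}
With recourse, the closest results are these.
\begin{itemize}
\item Without any guarantee, the optimal ratio is known for every $m$, both with a buffer of size $\Theta(m)$~\cite{EOW} and with $\Theta(m)$ moves~\cite{AHmig}. It is nondecreasing in $m$ and tends to $1.4659$ approximately.
\item For two bins, a known sum and a buffer, D\'osa and He~\cite{DH} obtained the optimal ratio $5/4$.
\item For fully dynamic bin packing with a bounded number of moves per update, the optimal asymptotic ratio is about $1.3871$~\cite{BBGR,GGKW}.
\item If the \textit{size} moved at each arrival is bounded, relative to the new item, then a ratio $1+\varepsilon$ is possible~\cite{SSS}. That model allows arbitrarily many small items to move. See~\cite{AE} for its use in bin stretching on two hierarchical machines.
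\end{itemize}

The construction of Azar and Regev shows that the buffer, or the number of final moves, has to be linear in $m$ before the factor can drop below $4/3$.

\begin{property}\label{pr:linear}
Consider a bin stretching algorithm with factor less than $4/3$. If it only uses a buffer of size $k$, then $k\geq\lfloor2m/3\rfloor$. If it only uses $k$ final moves, then $2k\geq\lfloor2m/3\rfloor$.
\end{property}

\begin{proof}
Send $m$ items of size $1/3$. If $m$ items of size $2/3$ follow, the first $m$ items must end in distinct bins. If $\lfloor2m/3\rfloor$ items of size $1$ follow, they must end in at most $\lceil m/3\rceil$ bins. So at most $\lceil m/3\rceil$ of them have the same final bin in both cases. But at least $m-k$ of them do with a buffer, and at least $m-2k$ with final moves.
\end{proof}

\section{Planning the free space}\label{sec:plans}

We describe a packing by the space $r_i$ that is still free in each bin $i$. The letter $V$ stands for the volume that may still come, so it decreases as the items arrive.

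\begin{definition}[Safe vector]
Let $V\in[0,m]$. A vector $r\in\mathbb{R}_{\geq0}^m$ is \textit{$V$-safe} if every instance $J$ with $\OPT(J)\leq1$ and $\|J\|\leq V$ can be packed, offline, so that each bin $i$ receives at most $r_i$.
\end{definition}

Safety can be tested on simple instances by gluing items together, as is done for bin packing in~\cite{GGKW}.

\begin{property}\label{pr:glue}
In this definition, it is enough to consider instances $J$ with at most $m$ items, each of size at most $1$, any two of which have total size greater than $1$.
\end{property}

\begin{proof}
Pack $J$ into $m$ unit bins, and replace the content of each nonempty bin by one item. Then, as long as two items have total size at most $1$, merge them. A packing of the new items gives a packing of $J$ with the same loads.
\end{proof}

\begin{definition}[Plan]
A \textit{plan} of factor $c\geq1$ gives a vector $r(V)\in[0,c]^m$ for each $V\in[0,m]$, in such a way that:
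\begin{itemize}
\item[(P1)] each $r_i(V)$ is nondecreasing in $V$;
\item[(P2)] $r(V)$ is $V$-safe;
\item[(P3)] $\|r(V)\|\leq V+m(c-1)$.
\end{itemize}
We write $c_m$ for the infimum of the factors of all plans.
\end{definition}

The right-hand side of (P3) is the space left in $m$ bins of capacity $c$ once a volume $m-V$ is packed. Condition (P1) says that space, once used, is never recovered. The constant vector $(1,\dots,1)$ is a plan, so $c_m\leq2$.

\begin{property}\label{pr:rational}
There is a plan of factor $c_m$. The number $c_m$ is rational, and can be computed from $m$.
\end{property}

We defer the proof to \ref{app:rational}.

\section{Deriving lower bounds}\label{sec:lower}

Tiny items defeat a buffer or a bounded total number of moves, as in~\cite{EOW,AHmig}. They do not immediately defeat moves on arrival, since each tiny item brings $k$ new moves. We therefore send them in phases of rapidly growing size, so that the later phases cannot undo the earlier ones.

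\begin{property}\label{pr:algplan}
If an algorithm with recourse $k$ has factor $c$ on tight instances, then $c\geq c_m$.
\end{property}

\begin{proof}
We may assume $k\geq1$. Let $L$ be a multiple of $m$, and let $\eta=m/L$. Define $N_L,\dots,N_1$, in this order, by
\[
N_t=k\,(2m+1+N_{t+1}+\dots+N_L).
\]
Phase $t$ consists of $N_t$ items of size $\eta/N_t$, which we call \textit{grains}. The $L$ phases form a tight instance. Let $b(t)$ be the vector of loads of the algorithm after phase $t$, with $b(0)=0$.

Any $N_t$ grains of the first $t$ phases have total size at most $\eta$. This has three consequences.
\begin{itemize}
\item[(a)] $\|b(t)\|\geq(t-1)\eta$, because at most $k$ grains are in the buffer.
\item[(b)] $b_i(t')\geq b_i(t)-\eta$ for all $i$ and all $t'\geq t$.
\item[(c)] If the first $t$ phases are followed by at most $2m$ items and the instance ends there, then bin $i$ finishes with grains of total size at least $b_i(t)-\eta$.
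\end{itemize}
For $V\in[0,m]$, let
\[
t(V)=\Big(\Big\lfloor\frac{m-V}{\eta}\Big\rfloor-m\Big)^+
\qquad\text{and}\qquad
r_i(V)=c+\eta-\min_{t(V)\leq t'\leq L}b_i(t').
\]
Then $r_i(V)\leq c+\eta$, and (P1) holds because $t(V)$ is nonincreasing.

To prove (P2), let $t=t(V)$, and let $J$ consist of at most $m$ items of size at most $1$, with $\|J\|\leq V$. Put them into distinct unit bins. If $t>0$, then $V+t\eta\leq m(1-\eta)$. So the grains of the first $t$ phases can be added one by one to a least loaded bin, whose load is always at most $1-\eta$. At most $m$ further items then bring every load to exactly $1$. Thus the first $t$ phases, followed by $J$ and these further items, form a tight instance. By (c), on this instance the algorithm puts at most $c-b_i(t)+\eta\leq r_i(V)$ of $J$ into bin $i$. In particular $r_i(V)\geq0$, and $r(V)$ is $V$-safe by Property~\ref{pr:glue}.

Finally, $t\eta\geq m-V-(m+1)\eta$. With (a) and (b), this gives
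\[
\|r(V)\|\leq m(c+2\eta)-(t-1)\eta\leq V+m(c-1)+(3m+2)\eta .
\]
So $r$ is a plan of factor $c+4\eta$, and $\eta$ is arbitrarily small.
\end{proof}

We now bound the factor of a plan. Write $V=mv$ with $v>1/2$. The adversary may send $m$ items of size $v$, so each bin with less than $v$ free must be compensated by a bin with $2v$ free. By (P1), that second bin was at least as empty at all earlier times, and so it had to be kept in reserve. The next inequality accounts for these reserves.

\begin{property}\label{pr:key}
Let $r$ be a plan of factor $c<3/2$. For $v\in(1/2,1]$, let $a(v)$ be the number of bins $i$ with $r_i(mv)\geq v$. Then $a(v)=m$ for $v>c/2$, and for all $1/2<v\leq\xi\leq1$,
\begin{equation}\label{eq:key}
\begin{split}
m(c-1)\ \geq\ &\int_v^1\Big\lfloor\frac{mv}{x}\Big\rfloor dx
+\int_v^\xi\Big(\Big\lfloor\frac{mv}{x}\Big\rfloor-a(v)\Big)dx\\
&-\big(m-a(v)\big)v+2\int_{1/2}^v\big(m-a(x)\big)\,dx .
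\end{split}
\end{equation}
\end{property}

\begin{proof}
The function $a$ is measurable by (P1). No bin can take three items larger than $1/2$. For $x\in(1/2,1]$, the vector $r(mx)$ can receive $m$ items of size $x$, so at least $m-a(x)$ of its coordinates are at least $2x$. This proves the first claim.

Fix $v$, and let $F(x)$ be the number of bins with $r_i(mv)\geq x$. Then
\[
\|r(mv)\|=\int_0^2F(x)\,dx=\int_0^vF(x)\,dx+2\int_{1/2}^vF(2x)\,dx+\int_v^1\big(F(x)+2F(2x)\big)\,dx .
\]
In the first term on the right, $F(x)\geq a(v)$. In the second, $F(2x)\geq m-a(x)$, by the previous paragraph and (P1).

For the third term, let $x\in[v,1]$. The vector $r(mv)$ can receive $\lfloor mv/x\rfloor\leq m$ items of size $x$, so $F(x)+F(2x)\geq\lfloor mv/x\rfloor$. Since $F(x)\leq a(v)$, we also have $F(2x)\geq\lfloor mv/x\rfloor-a(v)$. We use this bound for the remaining copy of $F(2x)$ on $[v,\xi]$, and the bound $0$ on $[\xi,1]$. Adding up and applying (P3) gives~\eqref{eq:key}.
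\end{proof}

A first consequence, proved in \ref{app:small}, is needed by our algorithms.

\begin{property}\label{pr:54}
For every $m\geq2$, we have $c_m\geq5/4$.
\end{property}

\section{Following a plan}\label{sec:alg}

In this section $c=c_m$, and $r$ is a plan of factor $c$. For $\sigma\in[0,m]$, define the \textit{target loads}
\[
\ell_i(\sigma)=c-r_i(m-\sigma).
\]
They are nonnegative and nondecreasing in $\sigma$, and $\|\ell(\sigma)\|\geq\sigma$ by (P3). As in~\cite{EOW,AHmig}, small items follow the targets, and the recourse is spent on the other items. The following property treats both guarantees at once.

\begin{property}\label{pr:finish}
Let $\|I\|\leq m$ and $\lambda=\max\{1,\OPT(I)\}$. Suppose that, for some $\sigma\in[0,m]$, the instance $I$ splits into:
\begin{itemize}
\item items that are already packed, with loads at most $\ell_i(\sigma)$;
\item a part $J$ with $\|J\|\leq m-\sigma$;
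\item a part $S$ whose items have size at most $\lambda/4$.
\end{itemize}
Then $J$ and $S$ can be added so that all loads are at most $c\lambda$.
\end{property}

\begin{proof}
Divide the items of $J$ by $\lambda$. The resulting instance has optimum at most $1$ and total size at most $m-\sigma$, so it fits into $r(m-\sigma)$. Pack $J$ in the same way. Bin $i$ then has load at most $\ell_i(\sigma)+\lambda(c-\ell_i(\sigma))\leq c\lambda$. Next, put each item of $S$ into a least loaded bin. That bin has load at most $1$ beforehand, and $1+\lambda/4\leq c\lambda$ by Property~\ref{pr:54}.
\end{proof}

We have $\lambda=1$ in bin stretching and $\lambda=\OPT(I)$ with a known sum. In both cases, loads of at most $c\lambda$ mean a factor $c$.

\begin{property}\label{pr:buffer}
Under either guarantee, the factor $c_m$ is achieved with a buffer of $4m$ items and no moves.
\end{property}

\begin{proof}
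Keep the $4m$ largest items in the buffer. When an item arrives and the buffer is full, let $y$ be the smallest of the $4m+1$ unpacked items, and let $s$ be the total size packed so far. Then $s+my\leq m$ and $\|\ell(s+my)\|\geq s+my$. So some bin $i$ has load at most $\ell_i(s+my)-y$, and we put $y$ there.

If nothing is packed when the instance ends, apply Property~\ref{pr:finish} with $\sigma=0$ and $J=I$. Otherwise, let $\sigma$ be the largest of the values $s+my$ that were used. The loads are at most $\ell_i(\sigma)$. Let $S$ consist of the $m$ smallest items of the buffer, and $J$ of the $3m$ others. No packed item is larger than an item of $S$, so each value $my$ was at most $\|S\|$. Hence $\sigma\leq\|I\|-\|J\|\leq m-\|J\|$. Four of the $3m+1$ largest items share a bin in an optimal packing, so the items of $S$ have size at most $\lambda/4$. Property~\ref{pr:finish} applies.
\end{proof}

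\begin{property}\label{pr:final}
Under either guarantee, the factor $c_m$ is achieved with $5m$ final moves and no other recourse.
\end{property}

\begin{proof}
Call an item \textit{small} if its size is at most $1/4$, and \textit{large} otherwise. The \textit{small load} of a bin is the total size of its small items. Large items are put anywhere. A small item is put into a bin $i$ whose small load is at most $\ell_i(s)$, where $s$ is the total size of the earlier small items. Such a bin exists because $\|\ell(s)\|\geq s$.

At the end, let $\sigma$ be the total size of the small items. Take out the large items, which form $J$; there are fewer than $4m$ of them. Also take out the last small item of each bin that has one; these form $S$. The remaining loads are at most $\ell_i(\sigma)$, and Property~\ref{pr:finish} applies.
\end{proof}

For moves on arrival we use the method of Sanders, Sivadasan and Skutella~\cite{SSS}. It rests on the following special case of a sensitivity theorem.

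\begin{lemma}[Cook, Gerards, Schrijver and Tardos~\cite{CGST}]\label{le:cook}
Let $A$ be an integer matrix with $N$ columns, whose subdeterminants are at most $\Delta\geq1$ in absolute value. Suppose that $z\in\mathbb{N}^N$ satisfies $Az=d$, and that $Az'=d'$ has a solution in $\mathbb{N}^N$. Then it has such a solution with $\|z-z'\|_\infty\leq N\Delta(\|d-d'\|_\infty+2)$.
\end{lemma}

\begin{property}\label{pr:arrival}
For every $\varepsilon>0$ there is an integer $k(\varepsilon)$ such that, for every $m$, some bin stretching algorithm uses only $k(\varepsilon)$ moves on each arrival and has all loads at most $c_m+\varepsilon$ after each step.
\end{property}

\begin{proof}
Let $q$ be a positive integer such that $\delta=1/q\leq\varepsilon/5$. Now call an item small if its size is at most $\delta$. Small items are placed as in the previous proof, and are never moved. If $\sigma$ is their current total size, the small load of bin $i$ is at most $\ell_i(\sigma)+\delta$. By (P2), at every moment the large items \textit{could} be arranged so that all loads are at most $c+\delta$.

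Round the small loads and the sizes of the large items down to multiples of $\delta^2$. A \textit{pattern} is a rounded small load together with a multiset of rounded large sizes, with total at most $c+\delta\leq3$. It has at most $3q$ large items. So a bin that follows a pattern has true load at most $c+\delta+(3q+1)\delta^2\leq c+\varepsilon$. We maintain that every bin follows a pattern.

Let $z_\pi$ be the number of bins that follow the pattern $\pi$. The valid arrangements are described by the solutions in nonnegative integers of a system $Az=d$. It has one equation for each rounded small load, which counts the bins with this small load, and one for each rounded large size, which counts the items of this size. The parameters $N$ and $\Delta$ of $A$ are bounded in terms of $q$ alone.

An arrival changes $d$ into some $d'$ with $\|d-d'\|_\infty\leq1$, and the new system is solvable by the first paragraph. Lemma~\ref{le:cook} gives a solution $z'$ with $\|z-z'\|_\infty\leq3N\Delta$. For each $\pi$, mark $\min\{z_\pi,z'_\pi\}$ bins that followed $\pi$. If the new item is small, unmark the bin that received it. The marked bins are left unchanged.

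At most $3N^2\Delta+1$ bins are unmarked. Their rounded small loads and their rounded large items, including the new item if it is large, are exactly those required by the remaining patterns of $z'$. We redistribute these large items accordingly, with at most $3q(3N^2\Delta+1)$ moves.
\end{proof}

\section{Computing the best plan}\label{sec:limit}

Inequality~\eqref{eq:key} suggests what a good plan looks like. When the volume $mv$ remains, a fraction $\varphi(v)$ of the bins should still be available, and the others may be full. Filling more bins saves space now, but requires more reserves earlier. We choose $\varphi$ so that the inequality is tight, up to rounding, for every $v\in(1/2,c/2]$. This leads to the equation
\begin{equation}\label{eq:ode}
\varphi'(v)=\frac{\varphi(v)\,\big(1+\ln(v\varphi(v))\big)}{v\,\big(2\varphi(v)-1\big)}
\quad\text{for }\frac12\leq v\leq\frac c2,
\qquad\qquad \varphi\Big(\frac c2\Big)=1 .
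\end{equation}

\begin{property}\label{pr:ode}
For $c\in[5/4,4/3]$, equation~\eqref{eq:ode} has a unique solution $\varphi$. Its values lie in $(4/5,1]$, and both $\varphi(v)$ and $v/\varphi(v)$ are increasing. The function
\begin{equation}\label{eq:K}
K(v)=-v\ln\big(v\varphi(v)\big)-2v\big(1-\varphi(v)\big)+2\int_{1/2}^v\big(1-\varphi(x)\big)\,dx
\end{equation}
has a constant value $\Gamma(c)$ on $[1/2,c/2]$. The equation $\Gamma(c)=c-1$ has a unique root $c^*$ in $[5/4,4/3]$, and $1.28<c^*<1.3$.
\end{property}

We defer the proof to \ref{app:ode}. Numerical integration gives $c^*\approx1.2977$ and $\varphi(1/2)\approx0.896$; these two approximations are not used in any proof.

\begin{notation}
From now on $h=c^*/2$, and $\varphi$ is the solution for $c=c^*$. We extend it to $[0,1]$ by $\varphi(v)=2v\varphi(1/2)$ for $v\leq1/2$, and $\varphi(v)=1$ for $v\geq h$. For $v>0$, let $\xi(v)=v/\varphi(v)$. Both $\varphi$ and $\xi$ are nondecreasing, and $v\leq\xi(v)\leq1$.
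\end{notation}

We first show that no plan does much better than $\varphi$.

\begin{property}\label{pr:limlow}
$c_m\geq c^*-1/m$.
\end{property}

\begin{proof}
Suppose that a plan has factor $c=c^*-1/m-\varepsilon$, with $\varepsilon>0$. With the notation of Property~\ref{pr:key}, let $e(v)=a(v)/m-\varphi(v)$ for $v\in(1/2,h]$. Apply~\eqref{eq:key} with $\xi=\xi(v)$, and divide by $m$. Removing the floors costs at most $1/m$, since the two intervals concerned have total length at most $1$. We obtain
\begin{align*}
c-1+\frac1m\ &\geq\ -v\ln\big(v\varphi(v)\big)-\frac{a(v)}m\big(\xi(v)-v\big)-\Big(1-\frac{a(v)}m\Big)v+2\int_{1/2}^v\Big(1-\frac{a(x)}m\Big)dx\\
&=\ K(v)+\big(2v-\xi(v)\big)e(v)-2E(v),
\end{align*}
where $E(v)=\int_{1/2}^ve(x)\,dx$. Since $K(v)=c^*-1$, this reads
\[
\big(2v-\xi(v)\big)\,e(v)\leq2E(v)-\varepsilon .
\]
Here $2v-\xi(v)>0$, because $\varphi(v)>4/5$. So $e(v)<0$ whenever $E(v)<\varepsilon/2$. The function $E$ is continuous and $E(1/2)=0$. It cannot reach $\varepsilon/2$, since $e$ would be negative up to the first point where it does. Hence $e(h)<0$, that is, $a(h)<m$. As $h>c/2$, this contradicts Property~\ref{pr:key}.
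\end{proof}

This lower bound only tests the plan against items of equal size. To match it, we need vectors that are safe against mixed sizes too. Not even one item may be left over, as there is no extra bin to hold it.

\begin{notation}
For $V\in[0,m]$ and $1\leq j\leq m$, let $x_j=x_j(V)=\min\{1,V/j\}$. Let $n=n(V)$ be the number of indices $j\in\{1,\dots,m\}$ with $j<2V$.
\end{notation}

\begin{property}\label{pr:pair}
Let $a\in\{1,\dots,m\}$ satisfy $3n\leq4a+2$. A nonnegative vector $r$ is $V$-safe if
\[
r_j\geq x_j\quad\text{for }1\leq j\leq a
\qquad\text{and}\qquad
r_i\geq2x_{a+i}\quad\text{for }1\leq i\leq n-a .
\]
\end{property}

\begin{proof}
Let $p_1\geq\dots\geq p_N$ be items as in Property~\ref{pr:glue}, of total size at most $V$. Then $p_j\leq x_j$ for all $j$. If $N\leq a$, put $p_j$ into bin $j$.

Otherwise, let $D=N-a\geq1$. Any two items have total size greater than $1$, so $N<2V$ and $N\leq n$. Hence $3D\leq a+2$, and in particular $D\leq a$. We pair the $2D$ smallest items, the largest with the smallest as in~\cite{Gr}: for $1\leq i\leq D$, bin $i$ receives $p_s$ and $p_t$, where $s=a+1-i$ and $t=a+i$. Since $3i\leq a+2$, we have $s\geq t/2$. Therefore
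\[
V\geq s\,p_s+(t-s)\,p_t=\frac t2\,(p_s+p_t)+\Big(s-\frac t2\Big)(p_s-p_t)\geq\frac t2\,(p_s+p_t).
\]
So $p_s+p_t\leq\min\{2,2V/t\}=2x_{a+i}\leq r_i$.

For $1\leq j\leq a-D$, put $p_j$ into bin $j+D$. Each of the $D$ pairs has total size greater than $1\geq p_j$, so $V\geq(j+D)p_j$. Hence $p_j\leq x_{j+D}\leq r_{j+D}$.
\end{proof}

\begin{property}\label{pr:limup}
$c_m\leq c^*+1/m$.
\end{property}

\begin{proof}
For $v\in(0,1]$ and $x\in(1/2,1]$, let
\[
w_v(x)=\sup_{0<u\leq v}\big(\min\{1,u/x\}-\varphi(u)\big)^+ .
\]
This will be the fraction of the bins that keep room for two items of size $x$. For $u\leq x$, the expression under the supremum equals $\varphi(u)\,(\xi(u)/x-1)^+$, which is nondecreasing in $u$. For $u\geq x$ it equals $1-\varphi(u)$, which is nonincreasing. Hence
\begin{equation}\label{eq:w}
w_v(x)=\begin{cases}1-\varphi(x)&\text{if }x\leq v,\\ \big(v/x-\varphi(v)\big)^+&\text{if }x\geq v,\end{cases}
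\end{equation}
and $w_v(x)\leq1-\varphi(x)$ in both cases. In particular, $w_v(x)=0$ for $x\geq h$.

Let $r(0)=0$. For $V=mv>0$, let $a=\lceil m\varphi(v)\rceil$, and let $\rho_i$ be twice the length of the set $\{x\in(1/2,1]:m\,w_v(x)\geq i\}$. Define
\[
r_i(V)=\begin{cases}x_i+\rho_i&\text{if }i\leq a,\\ \rho_i&\text{if }i>a.\end{cases}
\]
Then $0\leq r_i(V)\leq1+(2h-1)=c^*$. Condition (P1) holds, since $a$, $x_i$ and $\rho_i$ are all nondecreasing in $V$.

For (P2), observe that $a\geq\frac45\min\{m,2V\}\geq\frac45n$, so $3n\leq4a+2$. Let $1\leq i\leq n-a$. Then $i\leq n/5$, so $i\leq a$ and $i<V$. Thus $r_i(V)=1+\rho_i$. For $1/2<x\leq x_{a+i}$ we have
\[
m\,w_v(x)\geq\min\{m,V/x\}-m\varphi(v)\geq(a+i)-a=i .
\]
So $\rho_i\geq2x_{a+i}-1$, and Property~\ref{pr:pair} shows that $r(V)$ is $V$-safe.

For (P3), we have $\sum_i\rho_i\leq2m\int_{1/2}^1w_v(x)\,dx$. Since $V\leq m\varphi(v)$, we also have
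\[
\sum_{j=1}^ax_j\leq1+\int_0^{m\varphi(v)}\min\{1,V/s\}\,ds=1+V-V\ln\xi(v).
\]
Hence $\|r(V)\|\leq V+1+m\,G(v)$, where
\[
G(v)=-v\ln\xi(v)+2\int_{1/2}^1w_v(x)\,dx .
\]
It remains to show that $G(v)\leq c^*-1$. For $v\geq1/2$, use~\eqref{eq:w} and the identity
\[
\int_v^{\xi(v)}\Big(\frac vx-\varphi(v)\Big)dx=-v\ln\varphi(v)-v\big(1-\varphi(v)\big).
\]
They show that $G(v)$ equals the right-hand side of~\eqref{eq:K}. So $G(v)=c^*-1$ on $[1/2,h]$. On $[h,1]$, it is $-v\ln v$ plus a constant, which is decreasing. For $v\leq1/2$, we have $\xi(v)=\xi(1/2)$ and $w_v=2v\,w_{1/2}$, so $G(v)=2v\,G(1/2)\leq c^*-1$.
\end{proof}

\section{Results}\label{sec:results}

\begin{theorem}\label{th:main}
Let $m\geq2$. The number $c_m$ is rational and computable, and the following hold for deterministic algorithms.
\begin{enumerate}
\item For every $k$, no algorithm with recourse $k$ has a factor smaller than $c_m$, even if both the optimum and the sum are known.
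\item Both in bin stretching and with a known sum, the factor $c_m$ is achieved with only a buffer of $4m$ items, and also with only $5m$ final moves.
\item In bin stretching, for every $\varepsilon>0$, all loads can be kept at most $c_m+\varepsilon$ after every step with only $k(\varepsilon)$ moves on each arrival, where $k(\varepsilon)$ does not depend on $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Properties~\ref{pr:rational}, \ref{pr:algplan}, \ref{pr:buffer}, \ref{pr:final} and~\ref{pr:arrival}.
\end{proof}

\begin{theorem}\label{th:limit}
For every $m\geq2$, we have $|c_m-c^*|\leq1/m$, where $c^*\in(1.28,1.3)$ is the constant of Property~\ref{pr:ode}.
\end{theorem}

\begin{proof}
Combine Properties~\ref{pr:limlow} and~\ref{pr:limup}.
\end{proof}

In particular $c_m<4/3$ for $m\geq30$. By Property~\ref{pr:linear}, the bounds $4m$ and $5m$ in Theorem~\ref{th:main} are therefore optimal for bin stretching up to a constant factor. For a small number of bins, the same tools give exact values.

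\begin{theorem}\label{th:small}
For $2\leq m\leq8$, the value of $c_m$ is the fraction given in Table~\ref{tab:values}.
\end{theorem}

The proof is in \ref{app:small}. Note that $c_5<c_6$ and $c_6>c_7>c_8$. So the optimal factor is not monotone in $m$, unlike the optimal ratio without a guarantee.

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l|c|c|c|c|c|c|c|c|}
\hline
Bins & 2&3&4&5&6&7&8&$\to\infty$\\
\hline\hline
$c_m$ & $\frac54$&$\frac54$&$\frac{31}{24}$&$\frac{31}{24}$&$\frac{160}{123}$&$\frac{600}{463}$&$\frac{504}{389}$&$c^*$\\
\hline
Decimal &1.2500&1.2500&1.2917&1.2917&1.3008&1.2959&1.2956&1.2977\\
\hline\hline
No guarantee \cite{EOW,AHmig}&1.3333&1.3636&1.3750&1.4045&1.4124&1.4145&1.4258&1.4659\\
\hline
\end{tabular}
\caption{Optimal factors with a large enough buffer or number of final moves}
\label{tab:values}
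\end{table}

\section{Conclusion and perspectives}

With enough recourse, the bin stretching game reduces to the choice of a monotone family of safe packings. This determines the optimal deterministic factor for every number of bins, as well as its limit. It also shows that the advantage of a known optimum over a known sum disappears once a linear number of items can be postponed.

Several questions remain. Our bound on $k(\varepsilon)$ is very large, and we do not know whether a polynomial in $1/\varepsilon$, or even an absolute constant, would do. For large $m$, the smallest buffer that gives the factor $c_m$ lies between $\lfloor2m/3\rfloor$ and $4m$. Our lower bound does not address the expected factor of randomized algorithms. Finally, one could try to determine the optimal factor for a buffer of size $\beta m$ as $\beta$ decreases to $0$, as a route to the problem without recourse.

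\appendix

\section{Proof of Property~\ref{pr:rational}}\label{app:rational}

Let $Q$ be the set of triples $(c,V,r)$ such that $c\in[1,2]$, $V\in[0,m]$, the vector $r\in[0,c]^m$ is $V$-safe, and $\|r\|\leq V+m(c-1)$. By Property~\ref{pr:glue}, safety means that for every $p\in[0,1]^m$ with $\|p\|\leq V$, one of the $m^m$ assignments of the items $p_j$ fits into $r$. This is a first-order formula made of linear inequalities with rational coefficients.

The set $Q$ is closed. Indeed, suppose that points $(c^\nu,V^\nu,r^\nu)$ of $Q$ tend to $(c,V,r)$ with $V>0$, and let $p$ be as above. The items $\min\{1,V^\nu/V\}\,p$ fit into $r^\nu$. Some assignment is used infinitely often, and it fits $p$ into $r$. The case $V=0$ is trivial.

Eliminate the quantifiers by the Fourier--Motzkin method, and take the closures of the nonempty pieces. This expresses $Q$, effectively, as a union of rational polytopes $Q_1,\dots,Q_s$.

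Order the points $z=(V,r)$ coordinatewise. We claim that a plan of factor $c\in[1,2]$ exists if and only if, for some $t\leq s$, there are points
\[
z_1\leq z_1'\leq z_2\leq z_2'\leq\dots\leq z_t\leq z_t'
\]
such that:
\begin{itemize}
\item for each $j$, the points $(c,z_j)$ and $(c,z_j')$ lie in a common polytope $Q_i$;
\item the first coordinate of $z_1$ is $0$, that of $z_t'$ is $m$, and that of $z_j'$ equals that of $z_{j+1}$.
\end{itemize}

Given such points, the union of the segments $[z_j,z_j']$ is totally ordered and contains a point $(V,r)$ for every $V\in[0,m]$. Choosing one for each $V$ gives a plan.

Conversely, let $C$ be the closure of the graph of a plan. It is compact and totally ordered, and $\{c\}\times C\subseteq Q$. Start with $V_1=0$. If $V_j<m$, choose a polytope that contains $(c,V,r(V))$ for a sequence of values $V>V_j$ decreasing to $V_j$. Let $z_j$ be the limit of these points $(V,r(V))$. Let $z_j'$ be the largest point of $C$ such that $(c,z_j')$ is in this polytope, and let $V_{j+1}>V_j$ be its first coordinate. Every point of $C$ with a larger first coordinate lies above $z_j'$, so $z_j'\leq z_{j+1}$ if the process continues. No polytope can be chosen twice, so the process reaches $m$ within $s$ steps. This proves the claim.

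Once $t$ and the polytopes are chosen, minimizing $c$ under the above conditions is a bounded rational linear program. There are finitely many choices, and $c_m$ is the least optimum among the feasible ones.\qed

\section{Proof of Property~\ref{pr:ode}}\label{app:ode}

Write~\eqref{eq:ode} as $\varphi'=f(v,\varphi)$. The function $f$ is smooth near the rectangle $[1/2,2/3]\times[4/5,1]$. On this rectangle $v\varphi\geq2/5$, so $0<1+\ln(v\varphi)\leq v\varphi$ and
\[
0<f(v,\varphi)\leq\frac{\varphi^2}{2\varphi-1}\leq\frac{16}{15}.
\]
Solve the equation backwards from $v=c/2$. Over a length of at most $1/6$, the solution drops by at most $8/45<1/5$. So it exists and is unique on $[1/2,c/2]$, it is increasing, and it stays above $4/5$. Moreover $\varphi'\leq16/15<6/5\leq\varphi/v$, so $v/\varphi$ is increasing.

Differentiating~\eqref{eq:K} gives
\[
K'(v)=-1-\ln(v\varphi)+v\Big(2-\frac1\varphi\Big)\varphi'=0 .
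\]
Let $y=\varphi(1/2)$. Evaluating $K$ at both ends of the interval,
\[
\Gamma(c)=y-1-\frac12\ln\frac y2=\frac c2\ln\frac2c+2\int_{1/2}^{c/2}\big(1-\varphi(x)\big)\,dx .
\]
The value $y$ is continuous in $c$, and it decreases with $c$ because distinct solutions do not cross. The middle expression increases with $y$ for $y>1/2$. So $\Gamma$ is continuous and decreasing, and it suffices to show that $\Gamma(1.28)>0.28$ and $\Gamma(1.3)<0.3$.

First, $\Gamma(1.28)\geq-0.64\ln0.64>0.285$. Next, $f$ increases in both variables on the rectangle. Indeed, the derivative of $(1+\ln(v\varphi))/v$ with respect to $v$ is $-\ln(v\varphi)/v^2>0$, and
\[
\frac{\partial\ln f}{\partial\varphi}=\frac1\varphi\Big(\frac1{1+\ln(v\varphi)}-\frac1{2\varphi-1}\Big)>0,
\]
since $1+\ln(v\varphi)\leq2\varphi/3<2\varphi-1$. For $c=1.3$ we thus have $\varphi'\leq f(0.65,1)<0.876$. So $1-\varphi(x)\leq0.876\,(0.65-x)$, and
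\[
\Gamma(1.3)\leq-0.65\ln0.65+0.876\cdot0.15^2<0.2801+0.0198<0.3 .
\]
This completes the proof.\qed

\section{Proofs of Property~\ref{pr:54} and Theorem~\ref{th:small}}\label{app:small}

These proofs rely only on Properties~\ref{pr:key} and~\ref{pr:pair}. For $v\in[1/2,1]$, let
\[
g_m(v)=\int_v^1\Big\lfloor\frac{mv}x\Big\rfloor dx+2v-1=\sum_{j=1}^m\min\Big\{1,\frac{mv}j\Big\}-mv+2v-1 .
\]
This function is concave, and direct evaluation gives the following values.
\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
$m$&2&3&4&5&6&7&8\\
\hline\hline
$g_m(1/2)$&$\frac12$&$\frac34$&$\frac76$&$\frac{35}{24}$&$\frac{37}{20}$&$\frac{259}{120}$&$\frac{533}{210}$\\
\hline
$g_m(v)$ on $[\frac58,\frac23]$&$v$&$\frac32v$&$1+\frac13v$&$2-\frac34v$&$2-\frac3{10}v$&$3-\frac{43}{30}v$&$4-\frac{53}{21}v$\\
\hline
\end{tabular}
\end{center}

Consider a plan of factor $c<3/2$. In the notation of Property~\ref{pr:key}, let $v_0\in[1/2,c/2]$ be the infimum of the values $v$ with $a(v)=m$. We have $m-a(x)\geq1$ for $1/2<x<v_0$. Apply~\eqref{eq:key} with $\xi=v$, along values $v$ that tend to $v_0$ and satisfy $a(v)=m$. This gives $m(c-1)\geq g_m(v_0)$. By concavity, it follows that for every $\gamma\in(1,3/2)$,
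\begin{equation}\label{eq:test}
\min\{g_m(1/2),\,g_m(\gamma/2)\}\geq m(\gamma-1)\quad\Longrightarrow\quad c_m\geq\gamma .
\end{equation}

\begin{proof}[Proof of Property~\ref{pr:54}]
We use~\eqref{eq:test} with $\gamma=5/4$. For $m\leq5$, the hypothesis can be read from the table. For $m\geq6$, removing the floor gives $g_m(v)\geq-mv\ln v+3v-2$. Hence $g_m(1/2)\geq0.346\,m-1/2\geq m/4$ and $g_m(5/8)\geq0.293\,m-1/8\geq m/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:small}]
Let $\gamma$ be the claimed value, so that $\gamma/2\in[5/8,2/3]$. The table shows that
\begin{align*}
m(\gamma-1)&=g_m(1/2)\leq g_m(\gamma/2)&&\text{for }2\leq m\leq5,\\
m(\gamma-1)&=g_m(\gamma/2)\leq g_m(1/2)&&\text{for }6\leq m\leq8 .
\end{align*}
So $c_m\geq\gamma$ by~\eqref{eq:test}. It remains to construct a plan of factor $\gamma$.

Let $r^0(V)$ have coordinates $x_j(V)$ for $j\leq\max\{1,n(V)\}$, and $0$ elsewhere. It is nondecreasing in $V$, and it is $V$-safe by Property~\ref{pr:pair} with $a=\max\{1,n(V)\}$. If $n(V)\leq1$, then $\|r^0(V)\|=V$. Now fix $n\geq2$. The function $\sum_{j\leq n}x_j(V)-V$ is nonincreasing for $V\geq n/2$, because at most $\lceil n/2\rceil$ of the $x_j$ vary, each with slope at most $1/(\lfloor n/2\rfloor+1)$. Its value at $V=n/2$ is $g_n(1/2)$. Hence
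\begin{equation}\label{eq:r0}
\|r^0(V)\|-V\leq g_{n}(1/2)\qquad\text{whenever }n(V)=n\geq2 .
\end{equation}
The values $g_n(1/2)$ in the table increase with $n$. So $r^0$ is a plan of factor $\gamma$ for $m\leq5$.

For $m=6,7,8$, write $V=mv$ and let
\[
r(V)=\begin{cases}
r^0(V)&\text{if }v\leq1/2,\\
(2v,\,x_2,\dots,x_{m-1},\,0)&\text{if }1/2<v\leq\gamma/2,\\
(\gamma,\,x_2,\dots,x_{m-1},\,x_m)&\text{if }v>\gamma/2 .
\end{cases}
\]
This vector lies in $[0,\gamma]^m$ and satisfies (P1). It satisfies (P2) by Property~\ref{pr:pair}, with $a=m-1$ in the second case and $a=m$ in the third. For (P3), we bound $\|r(V)\|-V$ in each case.
\begin{itemize}
\item In the first case $n(V)\leq m-1$, so it is at most $g_{m-1}(1/2)\leq m(\gamma-1)$ by~\eqref{eq:r0}.
\item In the second case it equals $g_m(v)-v$. The right derivative of $g_m$ at $1/2$ is $-3/10$, $19/60$ or $-97/105$, for $m=6,7,8$ respectively. By concavity, $g_m(v)-v\leq g_m(1/2)-1/2\leq m(\gamma-1)$.
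\item In the third case it equals $\gamma-1+\sum_{j\leq m}x_j(V)-V$. This is nonincreasing in $V$, so it is at most $g_m(\gamma/2)=m(\gamma-1)$.
\end{itemize}
Thus $r$ is a plan of factor $\gamma$.
\end{proof}

\end{document}
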